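# Optimal approximation ratios for inconsistent generalized equilibrium and constrained convex minimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yazdi's viscosity scheme finds a common solution of a generalized equilibrium problem and a constrained convex minimization problem, provided that one exists. We determine what can be achieved without this proviso. For a strongly convex objective with $L$-Lipschitz gradient and condition number $\kappa$, a special case of the scheme converges to an equilibrium whose gradient-projection residual at step $1/L$ is within the factor $(3\kappa+1)^{3/2}/(9\kappa-1)$ of the least residual of any equilibrium. We prove that every smaller factor is NP-hard, even for explicit piecewise quadratic data on polytopes. For quadratic objectives the optimal factor is $(\kappa+1)/(2\sqrt\kappa)$, and the lower bound holds on cubes. We also find the optimal factors for two companion problems with strongly monotone affine operators.

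**1. Introduction.** Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto it. A bifunction $\phi$ and a map $A$ define the generalized equilibrium problem, whose solution set is
$$EP=\{z\in C:\ \phi(z,y)+\langle Az,y-z\rangle\ge0\ \text{ for all }y\in C\}.$$
Let $U$ be the set of minimizers over $C$ of a convex function $g$ with $L$-Lipschitz gradient. For $r,\lambda>0$, the sets $EP$ and $U$ consist of the fixed points of
$$S=Q_r(I-rA)\quad\text{and}\quad W=P_C(I-\lambda\nabla g),$$
respectively, where $Q_r$ is the resolvent of $\phi$.

In 2012, Tian and Liu [16] gave a viscosity method for finding a point of $U\cap EP$ when $A=0$. In 2020, Yazdi [17] treated inverse strongly monotone $A$ by the scheme
$$u_n=Q_{r_n}(x_n-r_nAx_n),\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_nu_n. \tag{1.1}$$
Here $f$ is a contraction, $P_C(I-\lambda_n\nabla g)=s_nI+(1-s_n)T_n$ and $s_n=(2-\lambda_nL)/4$.

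Both papers assume $U\cap EP\ne\emptyset$, which an arbitrarily small change of the data can destroy. The proof in [17] uses this assumption to drive the residuals of the two problems to zero. Without it, one can solve one problem and minimize the residual of the other, or relax both:

- (P1) minimize $\|x-Wx\|$ over $x\in EP$;
- (P2) minimize $\|x-Sx\|$ over $x\in U$;
- (P3) minimize $\max\{\|x-Sx\|,\|x-Wx\|\}$ over $x\in H$.

In the consistent case, each has the solution set $U\cap EP$. In general they are nonconvex.

Suppose that $g$ is $\mu$-strongly convex, $\kappa=L/\mu$ and $\lambda=1/L$. Error bounds of the type proved by Pang [12] in 1987 show that projecting the minimizer of $g$ over $C$ onto $EP$ solves (P1) within the factor $2\kappa$. In 2006, Moudafi and Maingé [10] studied hierarchical fixed points, such as $q=P_{EP}Wq$. In 2024, Zhang et al. [18] proved oracle lower bounds for minimizing a convex function over the minimizers of another. Those bounds concern function values and do not apply to algorithms that can read the data.

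In this paper, we find the best factors attainable in polynomial time on explicit data, assuming $\mathrm P\ne\mathrm{NP}$. For (P1) with $\lambda=1/L$ they are
$$\frac{(3\kappa+1)^{3/2}}{9\kappa-1}\ \text{ for strongly convex }g,\qquad \frac{\kappa+1}{2\sqrt\kappa}\ \text{ for strongly convex quadratic }g.$$
The first is attained by the limit of (1.1) when $W$ is used as the contraction. Theorem 3.8 also covers other step sizes, and (P2) and (P3) for strongly monotone affine operators. Without strong convexity, no constant factor is possible in (P1). To our knowledge, these thresholds are new.

Three ingredients come from earlier work. Inequality (3.3) is the two-point form of an estimate of He [7] and of Solodov and Tseng [15]. Describing a composition by a product of discs is the scaled relative graph method [8, 14]. Passing from two-prover games to quadratic maximization over polytopes, as in Lemma 3.4, goes back to Bellare and Rogaway [3]; see also Brieden [4].

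**2. Preliminaries.** We assume that $EP\neq\emptyset$ and that $A$ is $\alpha$-inverse strongly monotone ($\alpha$-ism) for some $\alpha>0$, that is, $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$. The bifunction satisfies conditions $(A_1)$–$(A_4)$ of [17]: it vanishes on the diagonal, is monotone, is upper hemicontinuous in the first variable, and is convex and lower semicontinuous in the second.

We write $\mathcal F_{\mu,L}$ for the $\mu$-strongly convex functions on $H$ with $L$-Lipschitz gradient, where $0<\mu\le L$. We identify $\mathbb C$ with the Euclidean plane. The angle $\angle(x,y)\in[0,\pi]$ between nonzero vectors satisfies the triangle inequality.

**Lemma 2.1** ([5]). *For $r>0$ and $x\in H$, exactly one point $z=Q_rx\in C$ satisfies $\phi(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The map $Q_r$ is firmly nonexpansive.*

**Theorem 2.2** ([17, Theorem 3.3]). *Let $U\cap EP\ne\emptyset$ and let $f:C\to C$ be a contraction. Suppose that $\alpha_n\in[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $r_n\in[a,b]\subset(0,2\alpha)$, $\lambda_n\in(0,2/L)$ and $s_n\to0$. If $\{\alpha_n\}$, $\{r_n\}$ and $\{s_n\}$ have bounded variation, then (1.1) converges strongly to $q=P_{U\cap EP}f(q)$.*

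**Lemma 2.3** ([11, Theorem 2.1.12]). *If $g\in\mathcal F_{\mu,L}$, then*
$$\Big\|\nabla g(x)-\nabla g(y)-\frac{L+\mu}2(x-y)\Big\|\le\frac{L-\mu}2\|x-y\|.$$

A *label cover instance* over a finite alphabet $\Sigma$ is a bipartite graph, regular of positive degree on each side, with a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge $uv$, where $u$ is on the left. A labeling $\ell$ of the vertices satisfies $uv$ if $\pi_{uv}(\ell(u))=\ell(v)$.

**Theorem 2.4** ([1, 13]; see [6] for regularity). *For every $s>0$ there is an alphabet over which it is NP-hard to distinguish between the following cases:*

- *YES: some labeling satisfies all edges;*
- *NO: every labeling satisfies at most a fraction $s$ of the edges.*

**Definition 2.5.** The data are *explicit* if $H=\mathbb R^d$ and the following are given by rational coefficients:

- a polytope $C$, described by inequalities, and an affine map $A$;
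- $\phi(x,y)=\langle B_1x+B_2y+c,y-x\rangle$, with $B_2$ symmetric positive semidefinite and $B_1-B_2$ monotone;
- a function $g$ that is a convex quadratic plus a nonnegative multiple of the squared distance to a polyhedron.

The test problem in [17] is of this kind, with $\phi(x,y)=(5x+4y)(y-x)$.

**Definition 2.6.** A *$K$-approximation* is an algorithm that, given explicit data and $\varepsilon>0$, returns a feasible point of value at most $K\cdot\mathrm{opt}+\varepsilon$, in time polynomial in the input length and $\log(1/\varepsilon)$. A class of problems *has ratio $K_0$* if it has a $K_0$-approximation, while a $K$-approximation with $1\le K<K_0$ implies $\mathrm P=\mathrm{NP}$.

**3. Main result.** Put $k(t)=(1+t)/(2\sqrt t)$. For $0<\lambda<2/L$, let $\mathbb D$ and $\mathbb B$ be the closed discs in $\mathbb C$ with diameters $[0,1]$ and $[1-\lambda L,1-\lambda\mu]$. The set $Z=\{jb:j\in\mathbb D,\ b\in\mathbb B\}$ is a compact subset of the open unit disc. Define
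$$K^*=\max_{\zeta\in Z}\frac{|1-\zeta|}{\operatorname{Re}(1-\zeta)}=\frac1{\sin\vartheta},\qquad 0<\vartheta\le\frac\pi2. \tag{3.1}$$
The largest value of $|\arg(1-\zeta)|$ on $Z$ is $\pi/2-\vartheta$, and $Z$ is invariant under conjugation. Hence
$$\max_{\zeta\in Z}\langle\zeta,e^{i\vartheta}\rangle=\cos\vartheta. \tag{3.2}$$

The first three lemmas serve the upper bounds, and the next three the lower bounds.

**Lemma 3.1.** *Let $K\ge1$ and $a,v,z\in H$ with $z\ne0$. If $K\langle a-v,z\rangle\ge\|a-v\|\|z\|$ and $\langle a,z\rangle\le0$, then $\|a\|\le K\|v\|$.*

*Proof.* Otherwise $a$ and $a-v$ are nonzero, and $\angle(a,a-v)\le\arcsin(\|v\|/\|a\|)<\arcsin(1/K)$. Since $\angle(a-v,z)\le\arccos(1/K)$, we get $\angle(a,z)<\pi/2$, a contradiction. $\square$

**Lemma 3.2.** *Let $x\ne y$ and $h=x-y$.*

(a) *If $g\in\mathcal F_{\mu,L}$, $0<\lambda<2/L$ and $F=I-W$, then $K^*\langle Fx-Fy,h\rangle\ge\|Fx-Fy\|\|h\|$.*

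(b) *Let $Fx=x-J(x-Mx-c)$, where $J$ is firmly nonexpansive and $M$ is bounded, linear and strongly monotone. Put*
$$K(M)=\sup_{z\ne0}\frac{\|z+Mz\|}{2\sqrt{\langle Mz,z\rangle}}.$$
*Then $(I+M^*)F$ is strongly monotone with the modulus of $M$, and*
$$K(M)\langle Fx-Fy,h+Mh\rangle\ge\|Fx-Fy\|\,\|h+Mh\|.$$

*Proof.* (a) Let $z=h-\lambda(\nabla g(x)-\nabla g(y))$ and $u=Wx-Wy$. The case $u=0$ is trivial. Otherwise $z\neq0$, and we set
$$b=\frac{\|z\|}{\|h\|}e^{i\angle(z,h)},\qquad \zeta=\frac{\|u\|}{\|h\|}e^{i\angle(u,h)}.$$
Lemma 2.3 gives $b\in\mathbb B$. Firm nonexpansiveness of $P_C$ and the triangle inequality for angles give
$$|\zeta/b|\le\cos\angle(u,z)\le\cos\arg(\zeta/b).$$
So $\zeta/b\in\mathbb D$ and $\zeta\in Z$. Now use (3.1) together with $\|h-u\|=|1-\zeta|\|h\|$ and $\langle h-u,h\rangle=\operatorname{Re}(1-\zeta)\|h\|^2$.

(b) With $v=Fx-Fy$, firm nonexpansiveness of $J$ reads $\langle h-v,v-Mh\rangle\ge0$. Therefore
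$$\langle v,h+Mh\rangle\ge\|v\|^2+\langle Mh,h\rangle\ge2\|v\|\sqrt{\langle Mh,h\rangle}, \tag{3.3}$$
which gives both assertions. $\square$

**Lemma 3.3.** *Let the data be explicit. Let $X$ be $EP$ or $\mathbb R^d$, or let $X=U$ with $g$ quadratic. Then $S$, $W$ and $P_X$ are computable in polynomial time.*

*Suppose also that $\Phi$ is computable in polynomial time, and is $m$-strongly monotone and $\ell$-Lipschitzian for fixed rational $m,\ell>0$. Let $q\in X$ be the unique solution of*
$$\langle\Phi q,q-p\rangle\le0\quad\text{for all }p\in X. \tag{3.4}$$
*Then a point of $X$ within $\varepsilon$ of $q$ can be found in time polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* Rational convex quadratic programs can be solved exactly in polynomial time [9]. Their optimal sets are obtained from one optimal point by fixing its image under the Hessian and the value of the linear term.

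By convexity of $\phi(x,\cdot)$, the set $EP$ solves the variational inequality on $C$ with the monotone affine operator $(B_1+B_2)x+c+Ax$. Write this operator as $Mx+c'$, and write $C=\{x:Dx\le b\}$. By linear programming duality, $EP$ consists of the $x$-parts of the minimizers of the convex quadratic $\langle Mx+c',x\rangle+\langle b,y\rangle$ subject to
$$Dx\le b,\qquad y\ge0,\qquad Mx+c'+D^{\mathsf T}y=0.$$
Thus evaluating $P_{EP}$ is a convex quadratic program. Likewise $Q_r$, $P_C$, $P_U$ and $\nabla g$ are evaluated by such programs.

Finally, $q$ is the fixed point of $P_X(I-m\ell^{-2}\Phi)$, a contraction with a fixed constant. Iterate it from $0$, rounding the argument of $P_X$ to polynomially many bits. The initial error is at most exponential in the input length, so polynomially many steps suffice. $\square$

Given a label cover instance with vertex set $V$, let $\Gamma$ be the cone of vectors $z=(z_v(a))_{v\in V,a\in\Sigma}\ge0$ such that
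$$\sum_az_v(a)\ \text{ does not depend on }v,\qquad z_v(b)=\sum_{a:\,\pi_{uv}(a)=b}z_u(a) \tag{3.5}$$
for all edges $uv$ and all $b\in\Sigma$. Denote the common sum by $w(z)$.

**Lemma 3.4.** *Every $z\in\Gamma$ satisfies $\|z\|^2\le|V|w(z)^2$. In the YES case, $\Gamma$ contains a zero-one vector $z^*$ with $w(z^*)=1$. In the NO case, $\|z\|^2\le s|V|w(z)^2$ on $\Gamma$.*

*Proof.* The first claim is clear. For the second, take the indicator of a labeling that satisfies all edges. For the third, let $w(z)=1$ and label the vertices independently with distributions $z_v$. By (3.5), the edge $uv$ is satisfied with probability $\|z_v\|^2\ge\|z_u\|^2$. Average over the edges and use regularity on each side. $\square$

Fix a rational step $\lambda>0$. A *block* consists of a polytope $C_0$, points $x^0,x^1\in C_0$, a rational $\tau\in(0,1)$ and an operator
$$G_0x=M_0x+\beta(x-P_{D_0}x)+c,$$
where the matrix $M_0$ and the number $\beta\ge0$ are rational and $D_0$ is a polytope. Put
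$$\rho(x)=\|x-P_{C_0}(x-\lambda G_0x)\|,\qquad \bar x=(1-\tau)x^0+\tau x^1,$$
$$\delta=\big((1-\tau)\rho(x^0)^2+\tau\rho(x^1)^2\big)^{1/2}.$$
We say that the block *beats $K$* if $\rho(\bar x)>K\delta$. The projection onto the convex hull of finitely many points depends continuously on those points. Hence a small perturbation of $C_0,D_0,x^0,x^1,c$ makes such a block rational, and we assume this has been done.

**Lemma 3.5.** *Fix a block that beats $K$ and a rational $t>0$. Put*
$$C=C_0^n\times[0,1]^{n'},\qquad G(x_1,\dots,x_n,y)=(G_0x_1,\dots,G_0x_n,ty).$$
*Consider minimizing $\|x-P_C(x-\lambda Gx)\|$ over $C\cap Y$, where the input is $n,n'$ and a rational affine subspace $Y$ meeting $C$. A $K$-approximation for this problem implies $\mathrm P=\mathrm{NP}$.*

*Proof.* Let $s,\eta\in(0,1)$ be small rational constants, and take an instance from Theorem 2.4. Write $\tau=k_0/k_1$ with positive integers $k_0,k_1$. The indices $i$ are the pairs $(v,\psi)$ with $v\in V$ and $\psi:\Sigma\to\{1,\dots,k_1\}$, so $n=|V|k_1^{|\Sigma|}$. Define
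$$\xi_{v,\psi}(z)=\tau+\sum_az_v(a)\big(\mathbf 1_{\psi(a)\le k_0}-\tau\big).$$
If $z\in\Gamma$ and $w(z)\le1$, then $\xi_i(z)\in[0,1]$. The values of a uniformly random $\psi$ are independent, so
$$\frac1n\sum_i(\xi_i(z)-\tau)^2=\tau(1-\tau)\frac{\|z\|^2}{|V|}. \tag{3.6}$$

Let $Y$ consist of the points with
$$x_i=x^0+\xi_i(z)(x^1-x^0),\qquad y=\eta\,(z,\,1-w(z)),$$
where $z$ solves the linear equations (3.5). This subspace is constructed in polynomial time. The set $C\cap Y$ corresponds exactly to the $z\in\Gamma$ with $w(z)\le1$, which include $z=0$. On this set the $y$-part of the residual has norm at most $\|y\|\le\eta\sqrt n$.

In the YES case, $\xi(z^*)$ has $\tau n$ entries equal to $1$ and all others equal to $0$. So the minimum is at most $\sqrt n(\delta+\eta)$.

In the NO case, (3.6) and Lemma 3.4 show that the minimum is at least
$$\sqrt n\,\big(\rho(\bar x)-\ell\|x^1-x^0\|\sqrt s\big),$$
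where $\ell$ is a Lipschitz constant of $\rho$. For small $s$ and $\eta$, this exceeds $K\sqrt n(\delta+\eta)$ by at least a positive constant. A $K$-approximation therefore separates the two cases. $\square$

Note that $C\cap Y=EP$ if $\phi=0$ and $A=I-P_Y$, while $C\cap Y=U$ if $g=\frac12\operatorname{dist}(\cdot,Y)^2$.

**Lemma 3.6.** *Let $E=E_1\oplus\mathbb Re\oplus\mathbb Re'$ be an orthogonal decomposition of a Euclidean space, with unit vectors $e,e'$. Let $R$ be the linear map that equals $-I$ on $E_1$ and fixes $e,e'$. Let $G_1$ be an operator of the form allowed in a block, with $G_10=0$ and $G_1R=RG_1$. Suppose that $h\in E_1$ and $h-\lambda G_1h=u+u'$, where*
$$u,u'\perp e',\qquad\langle u,u'\rangle=0,\qquad\langle Ru,u'\rangle\le0,\qquad\langle u,e\rangle>0.$$
*If $1-\langle u,e\rangle^2/\|h-u\|^2<K^{-2}$, then some block with $G_0=G_1+\mathrm{const}$ beats $K$.*

*Proof.* Put $\gamma=\|h-u\|^2/\langle u,e\rangle$ and $o=-\gamma e+\eta e'$, where $\eta>0$. Take $x^0=-h$, $x^1=h$, $\tau=\frac12$ and
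$$C_0=\operatorname{conv}\{h,-h,o,o+u,o+Ru\},\qquad\lambda G_0=\lambda G_1-o-\Lambda e'.$$
The map $I-\lambda G_0$ sends $0$ to $o+\Lambda e'$ and $h$ to $(o+u)+(u'+\Lambda e')$.

For large $\Lambda$, the projections of these points onto $C_0$ are $o$ and $o+u$. Indeed, it suffices to test the variational characterization of the projection at the five points spanning $C_0$. At $o$, $o+u$ and $o+Ru$ it follows from the hypotheses. At $\pm h$ the inner product to be tested is a constant minus $\Lambda\eta$.

By symmetry under $R$, we obtain $\rho(0)^2=\gamma^2+\eta^2$ and
$$\rho(\pm h)^2=\|h-u+\gamma e\|^2+\eta^2=\gamma^2\Big(1-\frac{\langle u,e\rangle^2}{\|h-u\|^2}\Big)+\eta^2.$$
So the block beats $K$ when $\eta$ is small. $\square$

We first show what Theorem 2.2 yields when $U\cap EP$ may be empty.

**Theorem 3.7.** *Let $H$ be any real Hilbert space, $g\in\mathcal F_{\mu,L}$ and $0<\lambda<2/L$. Let $x_1\in C$, and let $\{\alpha_n\}$ and $\{r_n\}$ be as in Theorem 2.2. Then*
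$$x_{n+1}=\alpha_nWx_n+(1-\alpha_n)Q_{r_n}(x_n-r_nAx_n) \tag{3.7}$$
*converges strongly to a point $q\in EP$ with*
$$\|q-Wq\|\le K^*\inf_{p\in EP}\|p-Wp\|.$$
*With $\kappa=L/\mu$, we have $K^*=(3\kappa+1)^{3/2}/(9\kappa-1)$ for $\lambda=1/L$, and $K^*=k(\kappa)$ for $\lambda=2/(L+\mu)$.*

*Proof.* By Lemma 2.3, $W$ is a contraction of $C$. Apply Theorem 2.2 with $f=W$ and the zero objective. Every point of $C$ minimizes that objective and $T_nu_n=u_n$, so (1.1) becomes (3.7). Its limit $q=P_{EP}Wq$ satisfies $\langle q-Wq,q-p\rangle\le0$ for all $p\in EP$. The estimate follows from Lemmas 3.2(a) and 3.1, with $a=q-Wq$, $v=p-Wp$ and $z=q-p$.

For $\lambda=2/(L+\mu)$, the set $Z$ is the disc about $0$ of radius $\varrho=(\kappa-1)/(\kappa+1)$. Hence $K^*=(1-\varrho^2)^{-1/2}=k(\kappa)$.

For $\lambda=1/L$, put $m=1/\kappa$, so that $\mathbb B=(1-m)\mathbb D$. The boundary points of $\mathbb D$ are $e^{it}\cos t$ with $|t|\le\pi/2$. By (3.2) and concavity of $\log\cos$,
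$$\cos\vartheta=(1-m)\max_{|t|,|t'|\le\pi/2}\cos t\cos t'\cos(\vartheta-t-t')=(1-m)\cos^3(\vartheta/3).$$
The triple-angle formulas give $\cos^2(\vartheta/3)=3/(3+m)$ and $\sin\vartheta=\sqrt m\,(9-m)/(3+m)^{3/2}$. This is the stated value. $\square$

**Theorem 3.8.** *Fix positive rational numbers $\mu\le L$, $\lambda$ and $r$, and consider explicit data.*

(I) *If $\lambda\le2/(L+\mu)$, then (P1) with $g\in\mathcal F_{\mu,L}$ has ratio $K^*$.*

(II) *Problem (P1) with quadratic $g\in\mathcal F_{\mu,L}$ has ratio $\max\{k(\lambda\mu),k(\lambda L)\}$. The lower bound holds even when $C$ is a cube and $g$ is a multiple of $\|x-c\|^2$.*

(III) *Fix a rational $\alpha\in(0,1/\mu]$. Problem (P2), with $g$ quadratic and $A$ both $\mu$-strongly monotone and $\alpha$-ism, has ratio*
$$\frac12\sqrt{2+\frac1{r\mu}+\frac r\alpha}.$$

(IV) *Let $r=\lambda$. Problem (P3), with $g$ a quadratic in $\mathcal F_{\mu,L}$ and $A$ the gradient of another such quadratic, has the ratio in* (II).

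*All the lower bounds hold with $\phi=0$.*

*Proof.* The proof has six steps.

**Step 1.** *The factors in* (I)–(III) *are attainable.* For (I), apply Lemma 3.3 with $X=EP$ and $\Phi=I-W$. The solution of (3.4) is the point $q$ of Theorem 3.7. The residual is Lipschitzian, so approximating $q$ suffices.

For (II), take $X=EP$, $F=I-W$ and $M=\lambda\nabla^2g$. For (III), take $X=U$ and $F=I-S$, and let $M$ be the linear part of $rA$. In both cases apply Lemma 3.3 to $\Phi=(I+M^*)F$. Then (3.4) reads $\langle Fq,(I+M)(q-p)\rangle\le0$. Lemmas 3.2(b) and 3.1 give $\|Fq\|\le K(M)\|Fp\|$ for all $p\in X$.

In (II), diagonalizing $M$ gives $K(M)\le\max\{k(\lambda\mu),k(\lambda L)\}$. In (III), the required bound follows from
$$\|z+Mz\|^2=\|z\|^2+2\langle Mz,z\rangle+\|Mz\|^2\le\Big(\frac1{r\mu}+2+\frac r\alpha\Big)\langle Mz,z\rangle.$$

**Step 2.** *The factor in* (IV) *is attainable.* Call it $K_0$. Put $F_1=I-S$ and $F_2=I-W$, and form $\Phi_1,\Phi_2$ as in Step 1. For $\theta\in[0,1]$, let $q_\theta$ be the zero of $(1-\theta)\Phi_1+\theta\Phi_2$. For each $p$, at least one of the numbers $\langle\Phi_jq_\theta,q_\theta-p\rangle$ is nonpositive. As in Step 1,
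$$\min_j\|F_jq_\theta\|\le K_0\max_j\|F_jp\|.$$
So it suffices to make $\chi(\theta)=\|F_1q_\theta\|-\|F_2q_\theta\|$ small in absolute value.

We have $\chi(0)\le0\le\chi(1)$. Strong monotonicity gives
$$\lambda\mu\|q_\theta\|\le\max_j\|\Phi_j0\|,\qquad\lambda\mu\|q_\theta-q_{\theta'}\|\le|\theta-\theta'|\,\|\Phi_1q_\theta-\Phi_2q_\theta\|.$$
Thus the Lipschitz constant of $\chi$ is at most exponential in the input length. Bisection, with $\chi$ evaluated approximately by Lemma 3.3, reaches the required accuracy in polynomial time.

In the remaining steps, $K\ge1$ is smaller than the asserted ratio.

**Step 3.** *The lower bound in* (II). Choose $t\in\{\mu,L\}$ so that $m=\lambda t$ satisfies $k(m)>K$. For a small rational $\bar x>0$, take $C_0=[0,1]$, $\lambda G_0x=mx+(1-m)\bar x$ and
$$\tau=\frac m{1+m},\qquad x^0=\frac{2m}{1+m}\bar x,\qquad x^1=\frac{1+m^2}{m(1+m)}\bar x.$$
Then $(1-\tau)x^0+\tau x^1=\bar x$ and $x-\lambda G_0x=(1-m)(x-\bar x)$. The last expression is nonpositive at $x^0$ and belongs to $[0,x^1]$ at $x^1$. Hence
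$$\rho(\bar x)=\bar x,\qquad\rho(x^0)=\frac{2m\bar x}{1+m},\qquad\rho(x^1)=\frac{2\bar x}{1+m},\qquad\delta=\frac{\bar x}{k(m)}.$$
The block beats $K$. In Lemma 3.5, $C$ is then a cube and $G$ is the gradient of a function $\frac t2\|x-c\|^2$. Taking $\phi=0$ and $A=I-P_Y$ proves the claim.

**Step 4.** *The lower bound in* (I). Here $K^*>1$, so $\vartheta<\pi/2$. Put $\nu=e^{i\vartheta}$. On the disc $b\mathbb D$, the functional $\langle\cdot,\nu\rangle$ has the maximum $\frac12(\langle b,\nu\rangle+|b|)$, attained at
$$\zeta=\tfrac12(b+|b|\nu).$$
This maximum is a convex function of $b$, so it is largest at some boundary point $b$ of $\mathbb B$. Fix this $b$ and the corresponding $\zeta$. By (3.2), $b\ne0$ and $1-\zeta\perp\nu$. Since $\operatorname{Re}(1-\zeta)>0$, we get
$$\operatorname{Im}\zeta=|1-\zeta|\cos\vartheta>0. \tag{3.8}$$

The assumption $\lambda\le2/(L+\mu)$ means that the center of $\mathbb B$ is nonnegative. If $\operatorname{Re}b<|b|\cos\vartheta$, then $|b|\nu$ would also belong to $\mathbb B$ and would give a larger maximum. Therefore $\operatorname{Re}b\ge|b|\cos\vartheta$, and
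$$\operatorname{Re}\zeta\ge0,\qquad\operatorname{Re}(b-\zeta)\ge0,\qquad\langle\zeta,b-\zeta\rangle=0. \tag{3.9}$$

Use Lemma 3.6 in $\mathbb C\oplus\mathbb Re'$, with $E_1$ the real axis, $e=i$ and $h=1$. Write $b=1-\lambda L+\lambda(L-\mu)j$ with $j\in\partial\mathbb D$. Set $D_0=\operatorname{conv}\{0,j,Rj\}$ and
$$G_1=\nabla\Big(\frac\mu2\|\cdot\|^2+\frac{L-\mu}2\operatorname{dist}(\cdot,D_0)^2\Big)=LI-(L-\mu)P_{D_0}.$$
Since $\langle1-j,j\rangle=0$ and $\langle1-j,Rj-j\rangle=-2(1-\operatorname{Re}j)\operatorname{Re}j\le0$, we have $P_{D_0}1=j$. Thus $h-\lambda G_1h=b$.

Take $u=\zeta$ and $u'=b-\zeta$. By (3.9), these are orthogonal and $\langle Ru,u'\rangle=-2\operatorname{Re}u\operatorname{Re}u'\le0$. By (3.8),
$$1-\frac{\langle u,e\rangle^2}{\|h-u\|^2}=\sin^2\vartheta<K^{-2}.$$
Lemma 3.6 gives a block that beats $K$. For $t=\mu$, the operator $G$ in Lemma 3.5 is the gradient of an explicit function in $\mathcal F_{\mu,L}$. Again take $\phi=0$ and $A=I-P_Y$.

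**Step 5.** *The lower bound in* (III). We use blocks with step $r$. Put $m=r\mu$. Choose $\omega\in\mathbb C$ with rational coordinates such that
$$\operatorname{Re}\omega=m,\qquad|\omega|^2\le mr/\alpha,\qquad K_1:=\frac{|1+\omega|}{2\sqrt m}>K.$$
This is possible because $\alpha\mu\le1$ and $K_1$ equals the asserted ratio when $|\omega|^2=mr/\alpha$.

Let $E_1=\mathbb C$ and $h=1$. Let $G_1$ multiply by $\omega/r$ on $E_1$, and by $\mu$ on $e$ and $e'$. This operator is $\mu$-strongly monotone and $\alpha$-ism. Put
$$v=\frac{1+\omega}{2K_1^2},\qquad\sigma=\sqrt{m(1-K_1^{-2})},\qquad u=1-v+\sigma e,\qquad u'=v-\omega-\sigma e.$$
From $|v|^2=m/K_1^2$ and $\langle v,1+\omega\rangle=2m$ we get $\langle1-v,v-\omega\rangle=\sigma^2$. Consequently
$$u+u'=h-rG_1h,\qquad\langle u,u'\rangle=0,\qquad\langle Ru,u'\rangle=-2\sigma^2,\qquad\|h-u\|^2=m.$$
Since $1-\sigma^2/m=K_1^{-2}<K^{-2}$, Lemma 3.6 applies. Conclude by Lemma 3.5 with $t=\mu$, $\phi=0$, $A=G$ and $g=\frac12\operatorname{dist}(\cdot,Y)^2$.

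**Step 6.** *The lower bound in* (IV). Choose $t$ and $m=\lambda t$ as in Step 3, and take an instance from Theorem 2.4. By passing to disjoint copies, we may assume that $|V|=N^2$ for an integer $N$. For a rational $\sigma>0$, put $e=(0,1)$ and
$$C=\{(z/N,y):\ z\in\Gamma,\ |y|\le\sigma(1-w(z))\}.$$
Let $\phi=0$, $Ax=tx-\sigma e/\lambda$ and $\nabla g(x)=tx+\sigma e/\lambda$. Then $Sx$ and $Wx$ are the two points $P_C((1-m)x\pm\sigma e)$.

In the YES case, $h=(z^*/N,0)$ is a unit vector, and $C$ contains the triangle with vertices $h,\pm\sigma e$. Since $0\le\langle z,z^*\rangle/N^2\le w(z)$ on $\Gamma$, the orthogonal projection of $C$ onto the plane of this triangle is the triangle itself. So on that plane $P_C$ is the projection onto the triangle.

Let $\theta=(1-m)/(1+m)$ and $x=\theta h$. For $\sigma=\sqrt m$, the two projections are $\theta^2h\pm\sigma(1-\theta^2)e$, and both residuals equal
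$$(1-\theta)\sqrt{\theta^2+m(1+\theta)^2}=\frac{2m}{1+m}=\frac{\sigma}{k(m)}.$$
This planar calculation does not depend on the instance. By continuity, we can fix a rational $\sigma$ near $\sqrt m$ and a constant $\delta<\sigma/K$ such that the optimum is at most $\delta$ in every YES case.

In the NO case, $C$ contains the segment $C'=[-\sigma e,\sigma e]$ and lies within distance $\sqrt s$ of it. Hence, for every point $p$,
$$\|P_Cp-P_{C'}p\|^2\le\operatorname{dist}(p,C')^2-\operatorname{dist}(p,C)^2\le2\sqrt s\,\|p\|.$$
Any $x$ of value at most $\sigma$ satisfies $\|x\|\le2\sigma+1$. For such $x$, replacing $C$ by $C'$ changes each residual by $O(s^{1/4})$, uniformly over instances.

If the last coordinate $y$ of $x$ is nonnegative, then
$$y-P_{[-\sigma,\sigma]}((1-m)y-\sigma)\ge y-(y-\sigma)=\sigma.$$
The case $y\le0$ is symmetric, using the other residual. Thus the optimum is at least $\sigma-O(s^{1/4})$. For small $s$ this exceeds $K\delta$ by a positive constant, so a $K$-approximation separates the two cases. $\square$

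**Remark 3.9.** Strong convexity cannot be omitted. Since $k(\lambda\mu)\to\infty$ as $\mu\to0$, part (II) shows that, for any fixed $\lambda$ and $L$, no constant factor is attainable in (P1) for convex quadratics on cubes, unless $\mathrm P=\mathrm{NP}$.

**Remark 3.10.** Minimizing $g$ over $EP$ gives no constant factor, even for $\kappa=1$. Take $C=[0,1]^2$, $\lambda=1$ and $g(x)=\frac12\|x\|^2+x_2/\theta$ with $0<\theta<1$, so that $W\equiv0$. Let $EP$ be the segment from $(1,0)$ to $(0,\theta)$. The minimizer $(1,0)$ has residual $1$, whereas $(0,\theta)$ has residual $\theta$.

**Remark 3.11.** For nonquadratic $g$ and $2/(L+\mu)<\lambda\le2/L$, we have not determined the exact ratio. The residual $\|x-Wx\|$ is nondecreasing in $\lambda$, and its quotient by $\lambda$ is nonincreasing [2, Theorem 10.9]. Part (I) therefore locates the threshold within a factor $1+1/\kappa$ of $k(\kappa)$ in this range.

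**4. Numerical test.** Two small examples exhibit the constants exactly.

**Example 4.1.** The test in [17] uses $g(x)=x^2$ and step $1/4$ on an interval. Keep this curvature and step, and take
$$C=[0,1]^3,\qquad q=\tfrac35(1,1,1),\qquad g(x)=\|x+q\|^2.$$
Let $Y$ be the plane on which the coordinates sum to $9/5$, and put $\phi=0$ and $A=I-P_Y$. Then $Wx=P_C((x-q)/2)$, $U=\{0\}$ and $EP=C\cap Y$. In particular, $U\cap EP=\emptyset$.

Starting from the origin, with $r_n=1$ and $\alpha_n=1/n$, scheme (3.7) gives $x_{n+1}=(1-1/n)q\to q$. For $p=(\frac25,\frac25,1)\in EP$ we find
$$\|q-Wq\|=\frac{\sqrt{27}}5,\qquad\|p-Wp\|=\frac{\sqrt{24}}5.$$
The quotient is $3/\sqrt8=k(1/2)\approx1.0607$. By Theorem 3.8(II), guaranteeing a smaller factor for this curvature and step on cubes of arbitrary dimension is NP-hard.

**Example 4.2.** Let $\mu=1$, $L=5$ and $\lambda=1/5$. The points in Step 4 are
$$j=\frac{15+i\sqrt{15}}{16},\qquad b=\frac45j,\qquad\zeta=\frac{21+3i\sqrt{15}}{32}.$$
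Here $|1-\zeta|=1/2$ and $\operatorname{Re}(1-\zeta)=11/32$. As $\eta\to0$ in Lemma 3.6, we get $\rho(0)^2\to256/540$ and $\rho(\pm h)^2\to121/540$. The ratio of (P1) is thus $16/11\approx1.4545$, compared with $3/\sqrt5\approx1.3416$ for quadratic objectives with the same constants.

**References**

[1] Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M., *Proof verification and the hardness of approximation problems*, J. ACM **45** (1998), 501–555.

[2] Beck, A., *First-Order Methods in Optimization*, SIAM, Philadelphia, 2017.

[3] Bellare, M., Rogaway, P., *The complexity of approximating a nonlinear program*, Math. Program. **69** (1995), 429–441.

[4] Brieden, A., *Geometric optimization problems likely not contained in APX*, Discrete Comput. Geom. **28** (2002), 201–209.

[5] Combettes, P. L., Hirstoaga, S. A., *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal. **6** (2005), 117–136.

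[6] Feige, U., *A threshold of ln n for approximating set cover*, J. ACM **45** (1998), 634–652.

[7] He, B., *A new method for a class of linear variational inequalities*, Math. Program. **66** (1994), 137–144.

[8] Huang, X., Ryu, E. K., Yin, W., *Tight coefficients of averaged operators via scaled relative graph*, J. Math. Anal. Appl. **490** (2020), 124211.

[9] Kozlov, M. K., Tarasov, S. P., Khachiyan, L. G., *The polynomial solvability of convex quadratic programming*, USSR Comput. Math. Math. Phys. **20** (5) (1980), 223–228.

[10] Moudafi, A., Maingé, P.-E., *Towards viscosity approximations of hierarchical fixed-point problems*, Fixed Point Theory Appl. **2006**, Article 95453.

[11] Nesterov, Yu., *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[12] Pang, J.-S., *A posteriori error bounds for the linearly-constrained variational inequality problem*, Math. Oper. Res. **12** (1987), 474–484.

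[13] Raz, R., *A parallel repetition theorem*, SIAM J. Comput. **27** (1998), 763–803.

[14] Ryu, E. K., Hannah, R., Yin, W., *Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry*, Math. Program. **194** (2022), 569–619.

[15] Solodov, M. V., Tseng, P., *Modified projection-type methods for monotone variational inequalities*, SIAM J. Control Optim. **34** (1996), 1814–1830.

[16] Tian, M., Liu, L., *Iterative algorithms based on the viscosity approximation method for equilibrium and constrained convex minimization problem*, Fixed Point Theory Appl. **2012**:201 (2012), 1–17.

[17] Yazdi, M., *A new iterative method for generalized equilibrium and constrained convex minimization problems*, Ann. Univ. Mariae Curie-Skłodowska Sect. A **74** (2) (2020), 81–99.

[18] Zhang, H., Chen, L., Xu, J., Zhang, J., *Functionally constrained algorithm solves convex simple bilevel problems*, arXiv:2409.06530 (2024).
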